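\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\def\R{{\mathbb{R}}}
\def\F{{\mathbb{F}_2}}
\def\E{{\mathbb{E}}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tg}{tag}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{open}{Open problem}

\title{Which knowledge graphs can be reliably embedded, and can we tell?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which knowledge graphs have robust, low-dimensional embeddings. One parameter, the discrepancy, gives the answer for bilinear, structured, and $\ell_1$ translational embeddings alike. In particular, translations represent every loop-free knowledge graph, with coordinates in $\{-1,0,1\}$, in every $\ell_p$ norm ($p<\infty$) except the Euclidean one. We then show that reliable embeddability is hard to recognize: it is NP-hard to tell constant robustness from arbitrarily small robustness. We also characterize the knowledge graphs that Euclidean translations can represent, and the translational dimension of a directed acyclic graph.
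\end{abstract}

\section{Introduction}

A \emph{knowledge graph} is a list of facts $(u,r,v)$, such as ({\tt Curie}, {\tt born-in}, {\tt Warsaw}), in which a relation $r$ links a head entity $u$ to a tail entity $v$. To use such a list in a learning system, one typically gives each entity a vector $\phi(u) \in \R^d$, shared by all the relations, and gives each relation a geometric test.

The simplest test is that of a \emph{translational embedding}, or TransE \citep{BUGWY13}. Here a relation is a vector $z_r$, and
$$ (u,r,v) \mbox{ is a fact} \ \ \Longleftrightarrow \ \ \|\phi(v) - \phi(u) - z_r\| \mbox{ is small}, $$
in either the $\ell_1$ or the $\ell_2$ norm. A \emph{structured embedding} \citep{BWCB11} asks instead that $\|L_r\phi(u) - M_r\phi(v)\|$ be small, for matrices $L_r, M_r$. A \emph{bilinear embedding} \citep{NTK11} asks that $\phi(u)^T A_r \phi(v)$ be large.

\citet{BD20} asked which relations can be embedded \emph{reliably} by these methods, meaning with modest dimension and modest precision. They studied one relation at a time, in the Euclidean norm, and two messages emerged. Translations are far weaker than the other methods, since they cannot represent a directed cycle. And for the other methods, the most robust embedding can be found efficiently.

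The first message depends on the norm. Take
$$ \phi(1) = (1,-1,0), \quad \phi(2) = (-1,0,1), \quad \phi(3) = (0,1,-1), \quad z = (1,1,1). $$
Along the cycle $1 \to 2 \to 3 \to 1$, the vector $\phi(v) - \phi(u) - z$ is a permutation of $(-3,0,0)$. Against the cycle it is a permutation of $(1,-2,-2)$. Both vectors have Euclidean length $3$, but their $\ell_1$ lengths are $3$ and $5$. So the cycle embeds in $\ell_1$.

This leads us to three questions about entire knowledge graphs.
\begin{enumerate}
\item What can translations represent, and in what dimension?
\item Which knowledge graphs are reliably embeddable, and does this depend on the method?
\item Can reliable embeddability be recognized efficiently?
\end{enumerate}

\subsection{Related work}

Our starting point is the following.
\begin{thm}[\citealp{BD20}]
In the Euclidean norm, every directed acyclic graph (dag) has a translational embedding, and no directed cycle of length at least $3$ has one.
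\label{thm:BD}
\end{thm}
For structured and bilinear embeddings of a single relation, that paper ties the minimum dimension to sign rank and maximizes robustness by semidefinite programming. Its first open problem asks for a characterization of the translational dimension of a dag. Dot-product embeddings of a single relation have since been studied for hierarchies \citep{GILSWX26} and for retrieval \citep{BBKP26}.

Translations are generally regarded as inexpressive. \citet{WGL18} showed that bilinear models are universal and that TransE is not. Their obstruction applies to every norm, but concerns only self-loops: the score of $(u,r,u)$ cannot depend on $u$. \citet{KP18} found further restrictions when facts must be satisfied exactly, some of which disappear with a positive threshold \citep{NXYSL19}. Full expressiveness has been obtained by enriching the model, for instance with boxes \citep{ACLS20} or parallelograms \citep{PS23}. We leave the model as it is and, like \citet{BD20}, set self-loops aside.

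For sign matrices, margin and discrepancy agree up to a constant factor \citep{LS09}, so discrepancy can be approximated efficiently. For three-way arrays, it is hard to approximately maximize a given trilinear form over sign vectors \citep{H01,HV04}. This does not settle our third question. The instances in those reductions constrain only selected triples, whereas an embedding must classify every triple. Our reduction uses the three-query test of \citet{H01} and the quadratic code with rank-one noise \citep{KS14,V14}. To handle all triples, it adds the secret-sharing idea behind the zero-knowledge proofs of \citet{IKOS07}, in the three-share form of \citet{GMO16}.

\subsection{Overview of results}

Let $G$ be a knowledge graph with $N$ possible triples, and let $\gamma > 0$ be its discrepancy, defined below.

We first show that for every finite $p \neq 2$, $G$ has a translational embedding in $\ell_p$ with robustness $\Omega(\gamma)$, dimension $O(\gamma^{-2}\log N)$, and coordinates in $\{-1,0,1\}$ (Theorem~\ref{thm:main}). For $1 \leq p < 2$ this robustness is optimal up to a constant, for every $G$ (Theorem~\ref{thm:converse}).

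Next we compare methods. Any $\delta$-robust bilinear or structured embedding in dimension $d$ can be replaced by a translational one in dimension $O(d\,\delta^{-2}\log N)$ (Theorem~\ref{thm:bilinear}). As a result, the three methods reliably embed exactly the same knowledge graphs (Corollary~\ref{cor:reliable}).

The Euclidean norm is a real exception. We give a necessary and sufficient condition for embeddability in it, which already fails for two acyclic relations on four entities (Theorem~\ref{thm:euclid}). We then take up the open problem on dags. Their Euclidean dimension is, to within $1$, a semidefinite form of sign rank, and can be linear even when the sign rank is at most $3$. For $p = 4, 6, \ldots$ it is the ordinary sign rank up to a logarithmic factor, which cannot be removed (Theorems~\ref{thm:dag} and~\ref{thm:dag-lower}).

Finally, we show that the efficient algorithms for one relation have no counterpart for many. For every $\epsilon > 0$ it is NP-hard to distinguish $\gamma \geq 1/16$ from $\gamma \leq \epsilon$. Under quasi-polynomial reductions the gap widens enough to separate the most reliably embeddable graphs from those that are not reliably embeddable at all (Theorem~\ref{thm:hard}).

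\section{Translational embeddings}

A knowledge graph $G = (V,R,E)$ has $n$ entities $V$, relations $R$, and a set of facts
$$ E \ \subset \ T = \{(u,r,v) \in V \times R \times V: u \neq v\}. $$
Let $N = |T|$, and let $\sigma: T \to \{-1,1\}$ equal $1$ exactly on $E$. We assume there is at least one fact and one non-fact. Throughout, $1 \leq p < \infty$, and implicit constants may depend on $p$.

\begin{defn}
A \emph{translational embedding} of $G$ in $\ell_p^d$ consists of vectors $\phi(u), z_r \in \R^d$ and thresholds $t_{u,r} \geq 0$ such that, on $T$,
$$ (u,r,v) \in E \ \Longleftrightarrow \ S(u,r,v) := \|\phi(v) - \phi(u) - z_r\|_p^p \ \leq \ t_{u,r}. $$
It is \emph{uniform} if all thresholds have the same value $t$. It is \emph{$\delta$-robust} if, in addition, $t > 0$ and $S \geq (1+\delta)t$ on non-facts. It is \emph{ternary} if all $\phi(u)$ and $z_r$ lie in $\{-1,0,1\}^d$.
\end{defn}

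\subsection{Discrepancy}

Call a function $\Pi(u,r,v) = a_u c_r b_v$ on $T$ a \emph{product} if all $a_u, c_r, b_v$ lie in $[-1,1]$, and a \emph{sign product} if they lie in $\{-1,1\}$. Independent rounding shows that each product is an average of sign products. Let $\nu$ be the norm on $\R^T$ whose unit ball is the convex hull of the products. Note that $|K| \leq \nu(K)$ pointwise.

\begin{defn}
The \emph{discrepancy} of $G$ is $\disc(G) = \min_{\mathcal D} \max_\Pi \E_{\mathcal D}[\sigma \Pi]$, where $\mathcal D$ ranges over distributions on $T$ and $\Pi$ over sign products.
\end{defn}

Thus the discrepancy is large if, however the triples are weighted, some sign product predicts the facts noticeably better than chance. By the minimax theorem,
\begin{equation}
\disc(G) = \max_{\nu(K) \leq 1} \ \min_T \ \sigma K .
\label{eq:minimax}
\end{equation}
The indicator of a single triple is a product, so $\disc(G) \geq 1/N > 0$.

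\begin{lemma}
Suppose the value of $K: T \to \R$ on every fact exceeds its value on every non-fact by at least $\delta > 0$. Then $\disc(G) \geq \delta/(4\nu(K))$.
\label{lem:gap}
\end{lemma}
\begin{proof}
Let $\theta$ be the midpoint of the gap. Then $\sigma \cdot (K - \theta) \geq \delta/2$. Also $|\theta| \leq \nu(K)$, so $\nu(K-\theta) \leq 2\nu(K)$. Now apply (\ref{eq:minimax}).
\end{proof}

\subsection{Every knowledge graph is embeddable}

\begin{thm}
Let $p \neq 2$. Every knowledge graph $G$ has a ternary translational embedding in $\ell_p^d$ that is $\Omega(\gamma)$-robust, where $\gamma = \disc(G)$ and $d = O(\gamma^{-2}\log N)$.
\label{thm:main}
\end{thm}

An entity must use the same vector as a head and as a tail, and each coordinate can only add to the score. Despite this, one random coordinate can imitate any sign product.

\begin{lemma}
For $p \neq 2$ there are constants $C, \kappa > 0$, depending only on $p$, with the following property. For each sign product $\Pi$ there are random values $x_u, z_r \in \{-1,0,1\}$ such that
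$$ \E\,|x_v - x_u - z_r|^p = C - \kappa\, \Pi(u,r,v) \qquad \mbox{for all } (u,r,v) \in T. $$
\label{lem:coordinate}
\end{lemma}

\begin{proof}
Consider three signed measures on the points $(-1,0,1)$:
$$ \pi = \tfrac14(1,2,1), \qquad \alpha = \tfrac14(1,-2,1), \qquad \beta = \tfrac14(-1,0,1). $$
For $z \in \{-1,0,1\}$ write $\langle \rho, \rho' \rangle_z = 16\sum_{x,y} \rho(x)\rho'(y)|y-x-z|^p$. Direct calculation gives
$$ \langle \alpha,\alpha\rangle_z = A_{|z|}, \qquad \langle \beta,\beta\rangle_z = -B_{|z|}, \qquad \langle \beta,\alpha\rangle_z = -\langle \alpha,\beta\rangle_z = zD, $$
where
$$ A_0 = 2^{p+1} - 8, \quad A_1 = 3^p - 2^{p+2} + 7, \quad B_0 = 2^{p+1}, \quad B_1 = 3^p - 1, \quad D = B_1 - B_0 . $$
We use $p \neq 2$ twice. First, $D \neq 0$, since $D/2^p = (3/2)^p - 2 - 2^{-p}$ is strictly increasing and vanishes at $p=2$. Second, $A_j > 0$ for some $j \in \{0,1\}$. If $p > 2$, take $j = 0$. If $p < 2$, take $j=1$: here $A_1$ vanishes at $p = 2$, and its derivative $3^p \ln 3 - 2^{p+2}\ln 2$ is negative on $[1,2]$.

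Suppose we are given values $z_r$, and numbers $\lambda_u, \mu_u$ with $|\lambda_u| + |\mu_u| \leq 1$. Pick one uniform sign $\omega$, and then draw the $x_u$ independently from the probability distributions $\pi + \omega(\lambda_u \alpha + \mu_u \beta)$. Terms linear in $\omega$ average out. So for $u \neq v$ and $z = z_r$,
\begin{equation}
16\, \E\,|x_v - x_u - z|^p = \langle \pi,\pi\rangle_{|z|} + A_{|z|}\lambda_u\lambda_v - B_{|z|}\mu_u\mu_v + zD(\mu_u\lambda_v - \lambda_u\mu_v).
\label{eq:coordinate}
\end{equation}

Let $\Pi = a_u c_r b_v$. The table lists four ways to choose $\lambda, \mu, z$, where $\theta$ is one more uniform sign. By (\ref{eq:coordinate}), the last column is $64\, \E|x_v - x_u - z_r|^p$ minus a positive constant that depends only on $p$ and the row.
$$
\begin{array}{ccc|l}
\lambda_u & \mu_u & z_r & \\ \hline
a_u/2 & b_u/2 & c_r & A_1 a_ua_v - B_1 b_ub_v + D c_r (b_ua_v - a_ub_v) \\
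0 & (a_u + \theta b_u)/2 & (1+\theta c_r)/2 & -\frac{B_0+B_1}{2}(a_ua_v + b_ub_v) - \frac{D}{2} c_r(a_ub_v + b_ua_v) \\
a_u & 0 & j & 4A_j a_ua_v \\
b_u & 0 & j & 4A_j b_ub_v
\end{array}
$$
The second row uses $B_{z_r} = (B_0 + B_1 + \theta c_r D)/2$. Now pick a row at random, with probabilities proportional to
$$ 1, \qquad 2, \qquad \frac{B_0 + B_1 - A_1}{4A_j}, \qquad \frac{B_0 + 2B_1}{4A_j}. $$
These weights are positive, since $B_0 + B_1 - A_1 = 6 \cdot 2^p - 8$. In the weighted sum of the last column, everything cancels except $-2D a_u c_r b_v$. This proves the lemma if $D > 0$. If $D < 0$, run the construction with $-c_r$ in place of $c_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (\ref{eq:minimax}) there is a random sign product $\Pi$ with $\sigma\, \E \Pi \geq \gamma$ on $T$. Generate each of $d$ coordinates independently, by drawing $\Pi$ and applying Lemma~\ref{lem:coordinate}. A coordinate contributes a number in $[0,3^p]$ to each score. Its mean is at most $C - \kappa\gamma$ on facts and at least $C + \kappa\gamma$ on non-facts.

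For suitable $d = O(\gamma^{-2}\log N)$, Hoeffding's inequality and a union bound show that, with positive probability, all $N$ scores are within $d\kappa\gamma/2$ of their means. The threshold $t = dC$ then gives robustness $\kappa\gamma/(2C)$.
\end{proof}

\subsection{Discrepancy determines robustness}

\begin{thm}
Let $1 \leq p \leq 2$ and $0 < \delta \leq 1$. If $G$ has a $\delta$-robust translational embedding in $\ell_p$, of any dimension, then $\disc(G) \geq \delta/80$.
\label{thm:converse}
\end{thm}

\begin{proof}
We use random Fourier features \citep{RR07}. For $p \leq 2$, the function $e^{-|x|^p}$ is the characteristic function of a symmetric stable law. So there is a random vector $\omega$ with $\E \cos(\omega \cdot x) = \exp(-\|x\|_p^p/t)$ for all $x$, and
$$ K(u,r,v) := e^{-S(u,r,v)/t} = \E \cos\big(\omega \cdot \phi(v) - \omega \cdot \phi(u) - \omega \cdot z_r\big). $$
The addition formulas write this cosine as a sum of four products, so $\nu(K) \leq 4$. The gap in $K$ between facts and non-facts is at least $e^{-1} - e^{-1-\delta} \geq \delta/5$. Apply Lemma~\ref{lem:gap}.
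\end{proof}

For $1 \leq p < 2$, the best robustness of $G$, capped at $1$, is therefore $\Theta(\disc(G))$. The two theorems also give dimension reduction. Any $\delta$-robust embedding in such an $\ell_p$ can be replaced by a ternary, $\Omega(\delta)$-robust one of dimension $O(\delta^{-2}\log N)$.

\begin{open}
What determines the best robustness when $p > 2$?
\end{open}

\section{Bilinear and structured embeddings}

For these two methods we fix the scale and measure robustness additively.

\begin{defn}
Let $\phi(u) \in \R^d$ be vectors of Euclidean length at most $1$, and let $A_r, L_r, M_r$ be $d \times d$ matrices of operator norm at most $1$. The \emph{bilinear} and \emph{structured} scores are, respectively,
$$ \phi(u)^T A_r \phi(v) \qquad \mbox{and} \qquad -\|L_r\phi(u) - M_r\phi(v)\|_2^2 . $$
Either is a \emph{$\delta$-robust embedding} of $G$ if every fact scores at least $\delta$ more than every non-fact.
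\end{defn}

We need a trilinear form of Grothendieck's inequality, of the kind due to \citet{B79}. A short proof is in Appendix~\ref{app:proofs}.

\begin{lemma}
If the vectors $x_u, y_v$ have length at most $1$ and the matrices $A_r$ have Frobenius norm at most $1$, then $K(u,r,v) = x_u^T A_r y_v$ has $\nu(K) \leq 250$. The same holds with the roles of $u,r,v$ permuted.
\label{lem:groth}
\end{lemma}

\begin{thm}
\begin{enumerate}
\item[(a)] If $G$ has a $\delta$-robust bilinear or structured embedding in dimension $d$, then $\disc(G) = \Omega(\delta/\sqrt{d})$. Hence for each $p \neq 2$ it has a ternary translational embedding in $\ell_p$ of dimension $O(d\,\delta^{-2}\log N)$.
\item[(b)] If $\disc(G) = \gamma$, then $G$ has $\Omega(\gamma)$-robust bilinear and structured embeddings of dimension $O(\gamma^{-2}\log N)$.
\end{enumerate}
\label{thm:bilinear}
\end{thm}

\begin{proof}
(a) A $d \times d$ matrix of operator norm at most $1$ has Frobenius norm at most $\sqrt{d}$. So a bilinear score has $\nu \leq 250\sqrt d$. A structured score equals
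$$ 2\phi(u)^T L_r^T M_r \phi(v) - \langle \phi(u)\phi(u)^T, L_r^TL_r \rangle - \langle M_r^TM_r, \phi(v)\phi(v)^T\rangle . $$
Lemma~\ref{lem:groth} applies to each term. For the last two, view the matrices as vectors of dimension $d^2$, and give the absent entity the scalar $1$. Thus $\nu \leq 1000\sqrt{d}$. Now use Lemma~\ref{lem:gap} and Theorem~\ref{thm:main}.

(b) By (\ref{eq:minimax}) and Hoeffding's inequality, there are $k = O(\gamma^{-2}\log N)$ sign products $a^i_u c^i_r b^i_v$ whose average $K$ has $\sigma K \geq \gamma/2$. Let $\phi(u) = (a_u^1, \ldots, a_u^k, b_u^1, \ldots, b_u^k)/\sqrt{2k}$. For $x,y \in \R^k$ put
$$ L_r(x,y) = (c_r^1x_1, \ldots, c_r^kx_k, 0), \qquad M_r(x,y) = (y,0), \qquad A_r = L_r^TM_r . $$
The bilinear score is $K/2$ and the structured score is $K - 1$.
\end{proof}

We can now answer the second question. Say that a family of knowledge graphs is \emph{reliably embeddable} if it meets the following conditions.

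\begin{cor}
For any family of knowledge graphs, the following are equivalent.
\begin{enumerate}
\item The discrepancy is at least $1/\mathrm{polylog}(N)$.
\item There are uniform ternary translational embeddings in $\ell_1$ of dimension $\mathrm{polylog}(N)$.
\item There are $1/\mathrm{polylog}(N)$-robust translational embeddings in $\ell_1$, of any dimension.
\item There are $1/\mathrm{polylog}(N)$-robust bilinear embeddings of dimension $\mathrm{polylog}(N)$.
\item There are $1/\mathrm{polylog}(N)$-robust structured embeddings of dimension $\mathrm{polylog}(N)$.
\end{enumerate}
\label{cor:reliable}
\end{cor}

\begin{proof}
Ternary scores in $\ell_1^d$ are integers in $[0,3d]$, so a half-integer threshold gives robustness $1/(6d)$. Thus (2) implies (3). Theorem~\ref{thm:converse} leads from (3) to (1), and Theorem~\ref{thm:main} from (1) to (2). Theorem~\ref{thm:bilinear} shows that (4) and (5) are each equivalent to (1).
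\end{proof}

Sparse knowledge graphs are an important example.

\begin{cor}
Suppose each fact can be charged to its head, relation, or tail so that nothing is charged more than $\Delta$ times. Then for $p \neq 2$, $G$ has an $\Omega(1/\sqrt{\Delta})$-robust ternary translational embedding in $\ell_p$ of dimension $O(\Delta \log N)$.
\end{cor}

\begin{proof}
The indicator of the facts charged to relations is $e_u^T A_r e_v$, where $A_r$ is a $0/1$ matrix with at most $\Delta$ ones. The other two kinds of fact are similar. By Lemma~\ref{lem:groth}, the indicator of $E$ has $\nu \leq 750\sqrt{\Delta}$. Apply Lemma~\ref{lem:gap} and Theorem~\ref{thm:main}.
\end{proof}

This dimension is optimal for ternary embeddings. For $\Delta \leq \sqrt n$ there are $2^{\Omega(n\Delta\log n)}$ directed graphs of outdegree $\Delta$, while uniform ternary embeddings in dimension $d$ describe at most $3^{(n+1)d}(N+1)$ of them.

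\section{The Euclidean case}

\begin{defn}
A \emph{trade} in $G$ is a weighting $w: T \to \R_{\geq 0}$, not identically zero, that gives facts and non-facts equal total weight within each of the following sets:
\begin{itemize}
\item the triples with a given head and relation;
\item the triples with a given relation and tail;
\item the triples on a given unordered pair of entities.
\end{itemize}
\end{defn}

\begin{thm}
$G$ has a translational embedding in $\ell_2$ if and only if it has no trade. This can be decided by linear programming, and dimension $n+1$ suffices.
\label{thm:euclid}
\end{thm}

\begin{proof}
By Gordan's theorem of the alternative, $G$ has no trade if and only if there are real numbers $h_{uv} = h_{vu}$, $\alpha_{ur}$, $\beta_{rv}$ with
\begin{equation}
\sigma(u,r,v)\,(h_{uv} + \alpha_{ur} + \beta_{rv}) > 0 \quad \mbox{on } T.
\label{eq:lp}
\end{equation}
Given an embedding, raise the thresholds slightly so that no score equals its threshold. Then
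$$ t_{u,r} - S(u,r,v) = -\|\phi(u)-\phi(v)\|^2 + \big(t_{u,r} - \|z_r\|^2 - 2z_r \cdot \phi(u)\big) + 2 z_r \cdot \phi(v) $$
supplies a solution of (\ref{eq:lp}).

Conversely, take a solution of (\ref{eq:lp}). For large $M$, the matrix with diagonal entries $M$ and off-diagonal entries $h_{uv}/2$ is positive definite. It is thus the Gram matrix of linearly independent vectors $\phi(u) \in \R^{n+1}$, and $\|\phi(u) - \phi(v)\|^2 = 2M - h_{uv}$. Choose $z_r$ so that $2z_r \cdot \phi(v) = \beta_{rv}$ for all $v$, and set
$$ t_{u,r} = 2M + \|z_r\|^2 + \beta_{ru} + \alpha_{ur}. $$
The spare dimension lets us make $z_r$ long enough that these thresholds are positive. Then $t_{u,r} - S(u,r,v) = h_{uv} + \alpha_{ur} + \beta_{rv}$, as needed.
\end{proof}

For one relation, a trade amounts to a nonzero circulation on the edges whose reversals are absent. So a directed graph is embeddable exactly when these one-way edges contain no directed cycle, which extends Theorem~\ref{thm:BD}.

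With two relations there are new obstructions. Suppose one person was born in Paris and died in Rome, while another was born in Rome and died in Paris. Each relation is acyclic. But equal weight on the eight (person, relation, city) triples is a trade, so these four facts have no Euclidean translational embedding in any dimension.

\section{The dimension of a dag}

In this section $G$ is a dag, that is, a single acyclic relation, and precision is unrestricted.

\begin{defn}
Let $d_p(G)$ be the least dimension of a translational embedding of $G$ in $\ell_p$. The \emph{sign rank} $s(G)$ is the least dimension of vectors $x_u, y_v$ with $\sigma(u,v)\, x_u \cdot y_v > 0$ for all $u \neq v$. The \emph{semidefinite sign rank} $s_+(G)$ is the least dimension of vectors $\psi_u$ such that, for some real numbers $\alpha_u, \beta_v$,
$$ \sigma(u,v)\,(\psi_u \cdot \psi_v - \alpha_u - \beta_v) > 0 \quad \mbox{for all } u \neq v. $$
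\end{defn}

\begin{thm}
For any dag $G$:
\begin{enumerate}
\item[(a)] $s_+(G) \leq d_2(G) \leq s_+(G) + 1$.
\item[(b)] If $p > 1$ and $p \neq 2$, then $d_p(G) \leq (2s(G)+1)\lceil \log_2 n \rceil$, by a uniform embedding.
\item[(c)] If $p$ is an even integer, then $d_p(G) \geq (s(G)-2)/(p-1)$.
\end{enumerate}
\label{thm:dag}
\end{thm}

The proof is in Appendix~\ref{app:proofs}. Parts (a) and (c) come from expanding the score, and the substance is in (b). The next result shows that its logarithm is necessary, and that it fails badly at $p=2$.

\begin{thm}
For each $k \geq 2$ there is a dag on $2k$ nodes with $s(G) \leq 3$, $d_2(G) \geq k-1$, and $d_p(G) \geq \log_2 k$ for all $p$.
\label{thm:dag-lower}
\end{thm}

\begin{proof}
The nodes are the pairs $(i,a)$ with $1 \leq i \leq k$ and $a = \pm 1$. There is an edge $(i,a) \to (j,b)$ when $i<j$ and $a \neq b$. The matrix with entries $j - i - \frac12 - k(1+ab)$ has rank at most $3$ and the correct signs.

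Take any embedding, abbreviate $(i,\pm1)$ to $i^\pm$, and let $w_i = \phi(i^+) - \phi(i^-)$. For $i<j$, comparing scores that share a head gives
\begin{equation}
S(i^+,j^+) + S(i^-,j^-) - S(i^+,j^-) - S(i^-,j^+) > 0 .
\label{eq:cross}
\end{equation}
When $p=2$ the left side is $-2 w_i \cdot w_j$. At most $d+1$ vectors in $\R^d$ have pairwise negative dot products, so $d \geq k-1$.

For general $p$, convexity of $|x|^p$ shows that a coordinate contributes at most $0$ to (\ref{eq:cross}) unless $w_i$ and $w_j$ have strictly opposite signs in it. So no two of the $w_i$ share a closed orthant, and $2^d \geq k$.
\end{proof}

\section{Algorithms}

For a single relation, the most robust embedding is the solution of a semidefinite program \citep{BD20}. For many relations, even a crude estimate of the best robustness is out of reach.

\begin{thm}
For every $\epsilon \in (0,1/16)$, it is NP-hard to distinguish knowledge graphs with $\disc(G) \geq 1/16$ from those with $\disc(G) \leq \epsilon$. Moreover, there is a constant $c>0$ such that, unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm distinguishes
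$$ \disc(G) \geq 1/16 \qquad \mbox{from} \qquad \disc(G) \leq 2^{-(\log N)^c}. $$
Both statements hold even if every relation of $G$, taken alone, has discrepancy at least $1/16$.
\label{thm:hard}
\end{thm}

Consider the two cases in the display. In the first, $G$ has $\ell_1$ translational, bilinear, and structured embeddings with constant robustness and dimension $O(\log N)$. In the second, it fails every condition of Corollary~\ref{cor:reliable}. For instance, a uniform ternary embedding in $\ell_1$ then needs dimension $\Omega(2^{(\log N)^c})$. The difficulty comes entirely from the sharing of entity vectors among relations.

The proof is in Appendix~\ref{app:hard}. In the usual reductions, a satisfying assignment gives a sign product that is right on most of the triples tested by a verifier. We need a random product whose mean has a gap between \emph{all} facts and \emph{all} non-facts, and we must list the facts without knowing the assignment. We use secret sharing to make each local view of the assignment uniformly random. The mean on any triple is then either zero or the bias of a known quadratic polynomial over $\F$. Such a bias never lies strictly between $1/4$ and $1/2$, and this provides the gap.

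\begin{open}
Is discrepancy hard to approximate within a factor $N^c$, for some $c>0$?
\end{open}

\begin{thebibliography}{99}\small

\bibitem[Abboud et~al.(2020)]{ACLS20} R.~Abboud, \.I.~\.I. Ceylan, T.~Lukasiewicz, and T.~Salvatori. BoxE: a box embedding model for knowledge base completion. In \emph{NeurIPS}, 2020.

\bibitem[Arora et~al.(1998)]{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem[Bangachev et~al.(2026)]{BBKP26} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

\bibitem[Bhattacharjee and Dasgupta(2020)]{BD20} R.~Bhattacharjee and S.~Dasgupta. What relations are reliably embeddable in Euclidean space? In \emph{ALT}, 2020. arXiv:1903.05347.

\bibitem[Blei(1979)]{B79} R.~Blei. Multidimensional extensions of the Grothendieck inequality and applications. \emph{Arkiv f\"or Matematik}, 17, 1979.

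\bibitem[Bordes et~al.(2011)]{BWCB11} A.~Bordes, J.~Weston, R.~Collobert, and Y.~Bengio. Learning structured embeddings of knowledge bases. In \emph{AAAI}, 2011.

\bibitem[Bordes et~al.(2013)]{BUGWY13} A.~Bordes, N.~Usunier, A.~Garc\'ia-Dur\'an, J.~Weston, and O.~Yakhnenko. Translating embeddings for modeling multi-relational data. In \emph{NIPS}, 2013.

\bibitem[Giacomelli et~al.(2016)]{GMO16} I.~Giacomelli, J.~Madsen, and C.~Orlandi. ZKBoo: faster zero-knowledge for Boolean circuits. In \emph{USENIX Security}, 2016.

\bibitem[Gokhale et~al.(2026)]{GILSWX26} P.~Gokhale, P.~Indyk, Y.~Liu, S.~Silwal, T.~C. Wang, and H.~Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

\bibitem[H{\aa}stad(2001)]{H01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 48(4), 2001.

\bibitem[H{\aa}stad and Venkatesh(2004)]{HV04} J.~H{\aa}stad and S.~Venkatesh. On the advantage over a random assignment. \emph{Random Structures and Algorithms}, 25(2), 2004.

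\bibitem[Ishai et~al.(2007)]{IKOS07} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Zero-knowledge from secure multiparty computation. In \emph{STOC}, 2007.

\bibitem[Kazemi and Poole(2018)]{KP18} S.~M. Kazemi and D.~Poole. SimplE embedding for link prediction in knowledge graphs. In \emph{NeurIPS}, 2018.

\bibitem[Khot and Saket(2014)]{KS14} S.~Khot and R.~Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In \emph{FOCS}, 2014.

\bibitem[Linial and Shraibman(2009)]{LS09} N.~Linial and A.~Shraibman. Learning complexity vs communication complexity. \emph{Combinatorics, Probability and Computing}, 18, 2009.

\bibitem[MacWilliams and Sloane(1977)]{MS77} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem[Nayyeri et~al.(2019)]{NXYSL19} M.~Nayyeri, C.~Xu, Y.~Yaghoobzadeh, H.~Shariat Yazdi, and J.~Lehmann. Toward understanding the effect of loss function on the performance of knowledge graph embedding. Preprint, 2019.

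\bibitem[Nickel et~al.(2011)]{NTK11} M.~Nickel, V.~Tresp, and H.-P. Kriegel. A three-way model for collective learning on multi-relational data. In \emph{ICML}, 2011.

\bibitem[Pavlovi\'c and Sallinger(2023)]{PS23} A.~Pavlovi\'c and E.~Sallinger. ExpressivE: a spatio-functional embedding for knowledge graph completion. In \emph{ICLR}, 2023.

\bibitem[Rahimi and Recht(2007)]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem[Rao(2011)]{R11} A.~Rao. Parallel repetition in projection games and a concentration bound. \emph{SIAM J. Computing}, 40(6), 2011.

\bibitem[Raz(1998)]{R98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Computing}, 27(3), 1998.

\bibitem[Varma(2014)]{V14} G.~Varma. Reducing uniformity in Khot--Saket hypergraph coloring hardness reductions. arXiv:1408.0262, 2014.

\bibitem[Wang et~al.(2018)]{WGL18} Y.~Wang, R.~Gemulla, and H.~Li. On multi-relational link prediction with bilinear models. In \emph{AAAI}, 2018. arXiv:1709.04808.

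\end{thebibliography}

\appendix

\section{Deferred proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:groth}}

We follow the standard truncation proof of Grothendieck's inequality. Let $\Lambda$ be the supremum of $\nu(K)$ over all $K$ of the stated form, with matrices of any size and shape. Since $|K| \leq 1$, we have $\Lambda \leq N < \infty$.

Given such a $K$, let $g,h$ be independent uniform sign vectors, and put $X_u = g \cdot x_u$, $Y_v = h \cdot y_v$, $Z_r = g^TA_rh$. Then $K(u,r,v) = \E[X_uZ_rY_v]$. Each variable has second moment at most $1$. Each has fourth moment at most $9$, by one or two uses of $\E(g \cdot x)^4 \leq 3\|x\|^4$.

For any of these variables $X$, let $X'$ be $X$ clipped to $[-5,5]$, and let $X'' = X - X'$. Since $|X''| \leq X^2/20$, the $L_2$ norm of $X''$ is at most $3/20$. Now
$$ K = \E[X_u'Z_r'Y_v'] + \E[X_u''Z_rY_v] + \E[X_u'Z_r''Y_v] + \E[X_u'Z_r'Y_v''] . $$
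The first term has $\nu \leq 125$. Each other term again has the form $x_u^TA_ry_v$, with the vectors indexed by the values of $g$ or $h$ and the matrix by the pairs $(g,h)$. After weighting entries by square roots of probabilities, the lengths and the Frobenius norm are the $L_2$ norms of the three variables. So each such term has $\nu \leq 3\Lambda/20$. Therefore $\Lambda \leq 125 + 9\Lambda/20$, and $\Lambda \leq 250$. The argument is unchanged if $u,r,v$ exchange roles. \qed

\subsection{Proof of Theorem~\ref{thm:dag}}

For the lower bounds, raise the thresholds slightly so that no score equals its threshold.

(a) In $\ell_2$, the quantity $t_u - S(u,v)$ is $2\phi(u) \cdot \phi(v)$ plus a function of $u$ plus a function of $v$. So $s_+ \leq d_2$. Conversely, given $\psi,\alpha,\beta$, let $h_v = \|\psi_v\|^2/2 - \beta_v$, and for small $\epsilon>0$ put
$$ \phi(v) = (\epsilon\psi_v, \epsilon^2 h_v), \qquad z = (0,1), \qquad t_u = 1 + \epsilon^2(\|\psi_u\|^2 + 2h_u - 2\alpha_u). $$
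Then $t_u - S(u,v) = 2\epsilon^2(\psi_u \cdot \psi_v - \alpha_u - \beta_v) + O(\epsilon^4)$, which has sign $\sigma(u,v)$.

(c) Expand each of the $d$ terms $(\phi(v)_i - (\phi(u)_i + z_i))^p$ by the binomial theorem. Then $t_u - S(u,v)$ is a sum of $(p-1)d$ rank-one matrices, a function of $u$, and a function of $v$. So $s \leq (p-1)d+2$.

(b) Let $s = s(G)$, and normalize the vectors $x_u, y_v \in \R^s$ to unit length. Call $H(u,v)$ a \emph{shifted score} of dimension $d$ if $H = S - t$ for some translational score $S$ in $\ell_p^d$ and some constant $t \geq 0$. Shifted scores can be multiplied by positive numbers, by rescaling the vectors. They can also be added, in which case their dimensions add. We need one that has sign $-\sigma$.

\medskip\noindent\emph{Claim.} For any partition $V = V_0 \cup V_1$ and any $\eta>0$, there is a shifted score $H$ of dimension $2s+1$ such that
\begin{itemize}
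\item $|H(u,v)| \leq \eta$ if $u$ and $v$ are in the same part;
\item $|H(u,v) + x_u \cdot y_v| \leq \eta$ if $u \in V_0$ and $v \in V_1$;
\item $H(u,v) \geq 1$ if $u \in V_1$ and $v \in V_0$.
\end{itemize}

Let $f(x) = |x|^p$. Since $p \neq 2$, we can pick $w>0$ with $f''(w)/f''(1) = w^{p-2} < \eta/4$. For each $i \leq s$ and each choice of sign, create a coordinate in which
$$ \phi(u) = \pm\epsilon x_{u,i} \ \mbox{ on } V_0, \qquad \phi(v) = 1 - w \pm \epsilon y_{v,i} \ \mbox{ on } V_1, \qquad z = -w . $$
Put $\zeta = 2\epsilon^2 f''(1)$, which is positive as $p>1$. We use Taylor expansion in the first two cases of the claim and convexity in the third. These $2s$ coordinates then contribute, respectively,
$$ 2sf(w) + \epsilon^2f''(w)\|\xi\|^2 + O(\epsilon^4), \qquad 2sf(1) + \zeta(1 - x_u \cdot y_v) + O(\epsilon^4), \qquad \mbox{at least } 2sf(2w-1), $$
where $\xi$ is a difference of two unit vectors.

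Let $\Gamma = 2s(f(1) - f(w)) + \zeta$, and choose $a,b$ with $f(a+b) = f(a) - \Gamma$. Add one coordinate with $\phi = 0$ on $V_0$, $\phi = b$ on $V_1$, and $z=-a$. In the three cases it contributes $f(a)$, $f(a) - \Gamma$, and $f(a-b) \geq f(a) + \Gamma$.

Set $H = (S - 2sf(w) - f(a))/\zeta$. In the first case $|H| \leq \eta/2 + O(\epsilon^2)$. In the second, $H = -x_u \cdot y_v + O(\epsilon^2)$. In the third, $H \geq 1$, because $f(2w-1) + f(1) \geq 2f(w)$. Taking $\epsilon$ small proves the claim.

\medskip
Number the nodes $0, \ldots, n-1$ in topological order. The \emph{level} of a pair is the position of the most significant bit in which its nodes differ, counting from $1$ at the least significant bit. Suppose $H_{j-1}$ has sign $-\sigma$ on all pairs of level less than $j$, starting with $H_0 = 0$. Let $\theta = \min_{u \neq v} |x_u \cdot y_v| \in (0,1]$. Choose $M > 2\max|H_{j-1}|/\theta$. Then choose $\eta < \theta/2$ so small that $M\eta < |H_{j-1}|$ on all pairs of level less than $j$.

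Apply the claim to the partition given by bit $j$, and put $H_j = H_{j-1} + MH$. Pairs of lower level lie within one part, so they keep their signs. Pairs of level $j$ take the sign of $H$. For $u<v$ this is $-\sigma(u,v)$. For $u>v$ it is positive, which is correct because $(u,v)$ is not an edge. After $\lceil \log_2 n\rceil$ steps every pair is correct. \qed

\section{NP-hardness}
\label{app:hard}

We prove Theorem~\ref{thm:hard} using three known results.

A \emph{label cover} instance is a bipartite multigraph with an alphabet $\Sigma$ and a map $\pi_e: \Sigma \to \Sigma$ for each edge $e = (w,w')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $w$ to that of $w'$. The \emph{value} is the largest fraction of edges that can be satisfied.

\begin{thm}[\citealp{ALMSS98,R98}]
Given a 3SAT formula of size $n_0$ and an integer $q \geq 2$, one can construct in time $n_0^{O(\log q)}$ a label cover instance with $|\Sigma| \leq q^{O(1)}$. Its value is $1$ if the formula is satisfiable, and less than $1/(18q)$ otherwise.
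\label{thm:lc}
\end{thm}

In a two-prover \emph{projection game}, the two questions and the first prover's answer determine the only accepted answer of the second prover. The value is the best probability of acceptance.

\begin{thm}[\citealp{R11}]
There is an absolute constant $c_0 \in (0,1)$ such that the $k$-fold parallel repetition of any projection game of value at most $23/24$ has value at most $2^{-c_0k}$.
\label{thm:rao}
\end{thm}

Call $g: \F^L \to \F$ \emph{quadratic} if it has degree at most $2$, and let $\bias(g) = \E_y(-1)^{g(y)}$ for uniform $y$.

\begin{thm}[Dickson; see \citealp{MS77}, Chapter 15]
The bias of a quadratic function is $0$ or $\pm 2^{-j}$ for an integer $j \geq 0$.
\label{thm:dickson}
\end{thm}

\subsection{A game with uniformly random labels}

Start with an instance from Theorem~\ref{thm:lc}. All linear algebra in this subsection is over $\F$. For an edge $e$, consider the following conditions on two $\Sigma \times \Sigma$ matrices:
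\begin{equation}
X, X' \mbox{ are diagonal}, \qquad \sum_b X'_{bb} = 1, \qquad X'_{bb} = \sum_{a:\, \pi_e(a) = b} X_{aa} \ \mbox{ for all } b.
\label{eq:system}
\end{equation}
Write them as $\Lambda_e(X,X') = b_e$, where $\Lambda_e$ is linear. For vectors $x, \tilde x \in \F^\Sigma$, let $Q(x,\tilde x) = xx^T + x\tilde x^T + \tilde x x^T$. With indices taken modulo $3$,
\begin{equation}
x = x^0 + x^1 + x^2 \quad \Longrightarrow \quad xx^T = \sum_i Q(x^i,x^{i+1}).
\label{eq:shares}
\end{equation}

For each edge $e$ and each $i$ modulo $3$, create a \emph{check} $[e,i]$ and a \emph{port} $(e,i)$. For each vertex $w$ and each $i$, create a port $(w,i)$. A \emph{label} for a check is an arbitrary vector $y = (x,\tilde x,x',\tilde x',m) \in \F^L$. Its first four parts lie in $\F^\Sigma$, and $m$ has the length of $b_e$.

The check $[e,i]$, for $e = (w,w')$, is attached to four ports. To each such port $P$ it assigns a value $\Psi_P(y)$:
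$$
\begin{array}{c|l}
P & \Psi_P(y) \\ \hline
(w,i) & Q(x,\tilde x) \\
(w',i) & Q(x',\tilde x') \\
(e,i) & m \\
(e,i+1) & m + \Lambda_e\big(Q(x,\tilde x), Q(x',\tilde x')\big) + b_e
\end{array}
$$
Pad these values with zeros to a common length $L'$. Every coordinate of $\Psi_P$ is quadratic, and $L, L' \leq q^{O(1)}$.

\begin{lemma}
If the formula is satisfiable, there is a random assignment of labels to checks and values to ports such that every check always agrees with its four ports, and the label of each individual check is uniform on $\F^L$.
\label{lem:yes}
\end{lemma}

\begin{proof}
Fix a labeling that satisfies all edges, and let $x_w \in \F^\Sigma$ be the indicator vector of the label of $w$. Then $\Lambda_e(x_wx_w^T, x_{w'}x_{w'}^T) = b_e$ for every edge $e = (w,w')$.

Independently for each $w$, pick $x_w^0, x_w^1, x_w^2$ uniformly subject to having sum $x_w$. Give port $(w,i)$ the value $X_w^i = Q(x_w^i,x_w^{i+1})$. Independently for each $e$, pick $m_e^0$ uniformly, and set
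$$ m_e^{i+1} = m_e^i + \Lambda_e(X_w^i, X_{w'}^i) + b_e . $$
By (\ref{eq:shares}) the three increments sum to $b_e + 3b_e = 0$, so this is consistent modulo $3$. Give port $(e,i)$ the value $m_e^i$, and give check $[e,i]$ the label $(x_w^i, x_w^{i+1}, x_{w'}^i, x_{w'}^{i+1}, m_e^i)$. Agreement holds by construction. The label is uniform because any two of the three shares of a vertex are uniform, and $m_e^i$ is uniform given all the shares.
\end{proof}

In the unsatisfiable case we must allow more general answers. A \emph{pseudo-label} is a linear functional $\chi$ on the space of quadratic functions of $y$, with $\chi(1) = 1$. Its \emph{rank} is the rank of the matrix $(\chi(y_ay_b))_{a,b}$. For example, evaluation at a point is a pseudo-label of rank at most $1$. We apply $\chi$ to vectors and matrices entry by entry.

Define a projection game as follows. Pick a uniform check and a uniform one of its four ports, $P$. The first prover receives the check and returns a pseudo-label $\chi$ of rank at most $q$. The second receives $P$ and must return $\chi(\Psi_P)$.

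\begin{lemma}
If the formula is unsatisfiable, this game has value at most $23/24$.
\label{lem:no}
\end{lemma}

\begin{proof}
Fix deterministic strategies. Let $X_w^i$ and $m_e^i$ be the second prover's answers on ports $(w,i)$ and $(e,i)$, with padding removed, and put $X_w = \sum_i X_w^i$. Call an edge \emph{good} if the provers win on all twelve questions arising from its three checks.

Let $e = (w,w')$ be good. Linearity and $\chi(1)=1$ give $m_e^{i+1} = m_e^i + \Lambda_e(X_w^i,X_{w'}^i) + b_e$. Summing over $i$ shows that $(X_w,X_{w'})$ satisfies (\ref{eq:system}). Each $X_w^i$ is a sum of three submatrices of a matrix of rank at most $q$. So $X_w$ has rank at most $9q$ and, being diagonal, has at most $9q$ nonzero entries.

Label every vertex, independently, by a uniformly random nonzero position on the diagonal of its matrix, or arbitrarily if there is none. For a good edge, (\ref{eq:system}) guarantees that $w'$ has such a position, and that each such position is the image under $\pi_e$ of one available to $w$. So a good edge is satisfied with probability at least $1/(9q)$. By Theorem~\ref{thm:lc}, fewer than half the edges are good. The provers therefore lose with probability at least $\frac12 \cdot \frac1{12}$.
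\end{proof}

\subsection{The knowledge graph}

Let $k = \lceil 2q/c_0 \rceil$. We write $W$ for a $k$-tuple of checks and $U$ for a $k$-tuple of ports, and $U \prec W$ if $U_j$ is attached to $W_j$ for every $j$. In that case, let $\Psi_{W,U}: \F^{kL} \to \F^{kL'}$ apply the corresponding maps $\Psi$ block by block.

A \emph{tag} is a set of pairs $(j,P)$, where $1 \leq j \leq k$ and $P$ is a port. Tags form a vector space over $\F$ under symmetric difference. Let $\tg(U) = \{(j,U_j): 1 \leq j \leq k\}$. Let $\mathcal T_W$ be the subspace of tags that use only pairs $(j,P)$ with $P$ attached to $W_j$. It has dimension $4k$, and it contains $\tg(U)$ exactly when $U \prec W$.

\begin{defn}
The knowledge graph $G$ has the following parts.
\begin{itemize}
\item \emph{Entities:} a head copy and a tail copy of every $(W,g,\tau)$, where $g$ is a quadratic function on $\F^{kL}$ and $\tau \in \mathcal T_W$.
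\item \emph{Relations:} all pairs $(U,f)$ with $f \in \F^{kL'}$.
\item \emph{Facts:} relation $(U,f)$ holds from the head copy of $(W,g,\tau)$ to the tail copy of $(W',g',\tau')$ exactly when
\begin{equation}
W = W', \qquad \tau + \tau' = \tg(U), \qquad \bias(g + g' + f \cdot \Psi_{W,U}) \geq 1/2 .
\label{eq:fact}
\end{equation}
There are no other facts.
\end{itemize}
\end{defn}

The first two conditions in (\ref{eq:fact}) force $U \prec W$, so the third is well defined. Biases can be computed by enumeration. Both $N$ and the time needed to construct $G$ are at most
\begin{equation}
n_0^{O(q \log q)} \cdot 2^{q^{O(1)}} .
\label{eq:size}
\end{equation}

\begin{lemma}
If the formula is satisfiable, then $\disc(G) \geq 1/16$. Whether or not it is satisfiable, each relation taken alone has discrepancy at least $1/16$.
\label{lem:complete}
\end{lemma}

\begin{proof}
Draw $k$ independent assignments from Lemma~\ref{lem:yes}. Use the $j$th one in block $j$ to define $y_W \in \F^{kL}$ for each $W$ and $\xi_U \in \F^{kL'}$ for each $U$. Then $y_W$ is uniform, and $\xi_U = \Psi_{W,U}(y_W)$ whenever $U \prec W$.

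Independently, draw a uniform sign $s_W$ for each $W$ and a uniform linear functional $\lambda$ on tags. Define a product as follows. Both $a$ on the head copy of $(W,g,\tau)$ and $b$ on its tail copy equal
$$ s_W\,(-1)^{g(y_W) + \lambda(\tau)} . $$
Let $a = 0$ on tail copies and $b=0$ on head copies, and let $c_{(U,f)} = (-1)^{f \cdot \xi_U + \lambda(\tg(U))}$.

The mean $K$ of this product has $\nu(K) \leq 1$. Averaging over the signs and $\lambda$ shows that $K$ vanishes except on triples from a head copy to a tail copy that meet the first two conditions of (\ref{eq:fact}). On those triples, $K = \bias(g+g'+f \cdot \Psi_{W,U})$. So $K \geq 1/2$ on facts and, by Theorem~\ref{thm:dickson}, $K \leq 1/4$ on non-facts. Lemma~\ref{lem:gap} gives $\disc(G) \geq 1/16$.

For one fixed relation $(U,f)$, no assignment is needed. Take the $y_W$ independent and uniform, and drop $f \cdot \xi_U$ from $c$. Multiply $a$ by $(-1)^{f \cdot \Psi_{W,U}(y_W)}$ when $U \prec W$. This gives the same $K$ on that relation.
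\end{proof}

\begin{lemma}
If the formula is unsatisfiable, then $\disc(G) \leq 3 \cdot 2^{-q}$.
\label{lem:sound}
\end{lemma}

\begin{proof}
We exhibit a distribution on triples. Draw $(W,U)$ as in the $k$-fold repetition of the game of Lemma~\ref{lem:no}. Independently and uniformly, draw $f$, a quadratic $g$, a tag $\tau \in \mathcal T_W$, two linear forms $\ell, \ell'$ on $\F^{kL}$, and a bit $\theta$. The triple has head $(W,g,\tau)$, relation $(U,f)$, and tail
$$ \big(W,\ g + f \cdot \Psi_{W,U} + \ell\ell' + \theta,\ \tau + \tg(U)\big). $$
It is a fact exactly when $\bias(\ell\ell' + \theta) \geq 1/2$. If $\ell \neq \ell'$, then $\bias(\ell\ell')$ is $1/2$ or $1$. So $\sigma = (-1)^\theta$ except with probability at most $2^{-kL}$.

Fix any sign product $\Pi = acb$. Let $a_W(g,\tau)$ and $b_W(g,\tau)$ be the values of $a$ on head copies and of $b$ on tail copies, and let $c_U(f) = c_{(U,f)}$. Take Fourier expansions
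$$ a_W(g,\tau) = \sum_{\chi,\lambda} \hat a_W(\chi,\lambda)(-1)^{\chi(g) + \lambda(\tau)}, \qquad c_U(f) = \sum_\xi \hat c_U(\xi)(-1)^{f \cdot \xi}, $$
and likewise for $b_W$. Here $\chi$ ranges over linear functionals on quadratic functions, and $\lambda$ over linear functionals on $\mathcal T_W$. In each expansion the squared coefficients sum to $1$.

Consider $\E[(-1)^\theta \Pi]$. Averaging over $(g,\tau)$ matches the characters of $a_W$ with those of $b_W$. Averaging over $\theta$ keeps only the terms with $\chi(1) = 1$. Also $\E(-1)^{\chi(\ell\ell')} = 2^{-\rank \chi}$, since $\chi(\ell\ell')$ is a bilinear form of that rank in $\ell,\ell'$. Averaging over $f$ as well, we get
$$ \E[(-1)^\theta\, \Pi] = \E_{W,U} \sum_{\chi(1)=1,\ \lambda} (-1)^{\lambda(\tg(U))}\ 2^{-\rank\chi}\ \hat a_W(\chi,\lambda)\ \hat b_W(\chi,\lambda)\ \hat c_U\big(\chi(\Psi_{W,U})\big). $$
By Cauchy--Schwarz, the terms of rank greater than $q$ contribute at most $2^{-q}$, and the others contribute at most $\sqrt{\rho}$, where
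$$ \rho = \E_{W,U} \sum_{\substack{\chi(1)=1,\ \rank\chi \leq q \\ \lambda}} \hat a_W(\chi,\lambda)^2\ \hat c_U\big(\chi(\Psi_{W,U})\big)^2 . $$

We bound $\rho$ by giving a strategy for the repeated game. The first prover draws $(\chi,\lambda)$ with probability $\hat a_W(\chi,\lambda)^2$. If $\chi$ is a pseudo-label of rank at most $q$, then so are its restrictions to the $k$ blocks, and the prover returns these. Otherwise it answers arbitrarily. The second prover returns $\xi$ with probability $\hat c_U(\xi)^2$. They win with probability at least $\rho$. By Lemma~\ref{lem:no} and Theorem~\ref{thm:rao}, $\rho \leq 2^{-c_0k} \leq 2^{-2q}$.

Altogether, $\E[\sigma\Pi] \leq 2^{-q} + 2^{-q} + 2 \cdot 2^{-kL} \leq 3 \cdot 2^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Combine Lemmas~\ref{lem:complete} and~\ref{lem:sound}. For the first statement, take a constant $q$ with $3 \cdot 2^{-q} \leq \epsilon$. By (\ref{eq:size}), the reduction runs in polynomial time.

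For the second, take $q = \lceil \log_2 n_0 \rceil$. The reduction now runs in quasi-polynomial time, and $\log N \leq q^C$ for a constant $C$. So $3 \cdot 2^{-q} \leq 2^{-(\log N)^c}$ for $c = 1/(2C)$ and all large $n_0$.
\end{proof}

\end{document}
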